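# Corrupting Clients before Seeing the Sample: A Tight 6/5 Law for Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), an attacker with limited resources can tamper with only a few clients. Bandit-based attacks choose these clients before the test samples arrive, whereas the worst-case adversary chooses them after reading the whole sample. We determine what this difference is worth against the best possible defense, for two Gaussian classes with an arbitrary common covariance across $M$ clients. Whatever error the worst-case adversary can force with $C$ clients can also be forced, up to any fixed additive tolerance, by a *blind* adversary with $\tilde O(C^{6/5})$ clients. The blind adversary adds a random sparse vector, reads no embedding, uses no feedback, and does not know the top model. The exponent $6/5$ is optimal. We construct systems in which $C$ worst-case corruptions reduce every top model to guessing, yet one top model withstands every bandit-based attack on $\tilde\Omega(C^{6/5})$ clients with polynomially many queries per sample. The main tool is a decomposition of Gaussian mixtures into components that satisfy a dimension-free Poincaré inequality and have small means.

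## 1 Introduction

Vertical federated learning (VFL) lets clients that hold different features of the same samples make joint predictions. Each client uploads an embedding of its features, and a server combines the embeddings with a top model. The embeddings describe the same sample, so they are usually correlated. A server can use this redundancy to recognize adversarial examples (AEs).

Early AE attacks on VFL control a fixed client (Pang et al., 2022; Qiu et al., 2022). Yao et al. (2024) let the adversary choose a *corruption pattern* of $C$ out of $M$ clients before each batch of samples. They treat the $\binom MC$ patterns as the arms of a bandit, and craft perturbations by repeatedly querying the server. In their experiments the choice of pattern matters greatly, and the defenses they test weaken the attack without stopping it. This raises a question that experiments on particular models cannot settle. *Against the best defense, how much does an adversary lose by choosing its clients before it sees the sample, and how much of that loss can learning and queries recover?*

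In this paper we answer the question for two Gaussian classes, with no assumption on the common covariance or the embedding dimensions. The benchmark is a *per-sample* adversary, which reads all embeddings and then corrupts any $C$ clients.

- **A blind attack.** Adding a random vector supported on $\tilde O(C^{6/5})$ clients forces on every top model essentially the error that the benchmark forces on the best one (Theorem 1). The attack explores no patterns.
- **A matching defense.** In some systems the benchmark forces error close to $1/2$, while one top model has error close to $0$ against every adversary of the kind studied by Yao et al., even with $\tilde\Omega(C^{6/5})$ clients (Theorem 2).

Tildes hide powers of $\log M$ and, in the second result, of the logarithm of the query budget. Both theorems also allow the weaker adversary to face data that are $\rho$ times noisier, in which case $C^{6/5}$ becomes $C+(C/\rho)^{6/5}$. The standard union bound over $N$ patterns makes the two adversaries comparable only at noise ratio $\sqrt{\log N}$. With a polylogarithmic increase in the number of corrupted clients, our results replace this by $(\log N)^{1/6}$ and show that the exponent is optimal.

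The results are information-theoretic. The law of the blind perturbation depends on the embedding distribution, and we do not claim that it can be computed efficiently.

## 2 Preliminaries

**VFL inference.** Client $m\in[M]$ uploads an embedding $h_m\in\mathbb R^{d_m}$. The server applies a top model to $h=(h_1,\dots,h_M)$ and returns a reply, such as a probability vector, that determines a label $f(h)\in\{\pm1\}$. A top model may be any Borel map, so it may include preprocessing such as manifold projection.

**Gaussian embeddings.** The true label $y$ is uniform on $\{\pm1\}$, and
$$h=y\mu+\rho\,\xi,\qquad \xi\sim\mathcal N(0,\Sigma)\ \text{independent of }y .$$
The vector $\mu$ and the positive semidefinite matrix $\Sigma$ are arbitrary. The *noise level* $\rho\ge1$ equals $1$ unless stated otherwise. Different samples are independent.

**Notation.** Let $\mathcal E$ be the range of $\Sigma$, with the inner product that makes $\xi$ a standard Gaussian vector. We write $|\cdot|$ for its norm, $\gamma$ for its standard Gaussian measure, and $G$ for a standard Gaussian vector independent of everything else. The standard normal distribution function is $\Phi$. Total variation distance is $\mathrm{TV}$, relative entropy is $\mathrm{KL}$, and $\log$ is the natural logarithm.

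## 3 Threat Model

**Goal of the adversary.** The adversary wants the predicted label to differ from $y$. It knows $y$, that is, the class away from which it is pushing.

**Metric.** The attack success rate (ASR) is the probability that an attacked sample is misclassified.

**Capability of the adversary.** Let $\Theta(C,\beta)$ be the set of vectors $\theta$ that vanish outside at most $C$ clients and satisfy $\|\theta\|_\infty\le\beta$. Here $\beta\in(0,\infty]$ is an absolute perturbation budget. The adversary may replace $h$ by $h+\theta$ with $\theta\in\Theta(C,\beta)$.

**Adaptive corruption.** We distinguish three levels of adaptivity.

1. A *blind* adversary draws $\theta$ from a fixed law, independently of the sample, and submits $h+y\theta$ once.
2. A *per-round* adversary chooses its pattern before the current samples arrive, using any information from earlier rounds. It then reads the corrupted clients' embeddings and makes up to $Q\ge1$ submissions per sample, seeing each reply. It succeeds if any submission is misclassified. It may know $\mu$, $\Sigma$ and the top model.
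3. A *per-sample* adversary succeeds whenever some $\theta\in\Theta(C,\beta)$ satisfies $f(h+\theta)\ne y$.

The second level contains the attack of Yao et al. (2024), with any bandit algorithm and any query-based optimizer.

## 4 Problem Definition

We compare the three adversaries against an optimally defended server:
$$
\begin{aligned}
\mathsf{Blind}_\rho(C,\beta)&=\sup_{\text{law of }\theta}\ \inf_f\ \Pr[f(h+y\theta)\ne y],\\
\mathsf{Round}^Q_\rho(C,\beta)&=\inf_{\text{top models}}\ \sup_{\text{per-round adversaries}}\mathrm{ASR},\\
\mathsf{Sample}_\rho(C,\beta)&=\inf_f\ \Pr[\exists\,\theta\in\Theta(C,\beta):f(h+\theta)\ne y].
\end{aligned}
$$
We omit $\rho$ when it is $1$ and $\beta$ when it is $\infty$. At equal parameters,
$$\mathsf{Blind}\le\mathsf{Round}^Q\le\mathsf{Sample}\le\tfrac12 .$$
The problem is to find the budget $C'$ at which the first two quantities catch up with $\mathsf{Sample}(C)$.

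Some assumption on the data is necessary. Suppose every client holds the same uniformly random index $m^*$, and only client $m^*$ holds the label. One per-sample corruption then forces error $1/2$. A server that recovers $m^*$ by majority vote limits every per-round adversary with $C'<M/2$ clients to ASR $C'/M$. Theorem 1 shows that no covariance matrix can produce a gap of this size.

## 5 Methodology

### 5.1 Blind corruption

A blind perturbation moves the class means from $\pm\mu$ to $\pm(\mu+\theta)$. There may be no sparse $\theta$ that makes $\mu+\theta$ short. We instead make it random in such a way that the noise hides its sign.

**Definition 1 (Displaced mean).** A *displaced mean* is a vector in $\mathcal E\cap(\mu+\Theta(2C,\beta))$.

**Definition 2 (Pure law).** A finitely supported law $\nu$ on $\mathcal E$ is *$t$-pure* if $X=tY+G$, with $Y\sim\nu$, satisfies
$$\operatorname{Var}F(X)\le2\,\mathbb E|\nabla F(X)|^2$$
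for every smooth $F$ such that $F$ and $\nabla F$ grow at most polynomially. We write $g_\nu$ for the mean of $\nu$.

The attack uses three objects, which Lemmas 1–3 construct. The first is a law $p$ on displaced means. The second is a decomposition $p=\sum_\nu\lambda_\nu\nu$ into pure laws. The third is a list of $J=2K+2$ coefficients $c_j$ with sum $1/(2K)$. The integers $K$ and $q$ are fixed in Appendix A.

> **Algorithm 1: Blind corruption (one round)**
>
> 1. Draw components $\nu_1,\dots,\nu_q$ independently with probabilities $\lambda_\nu$.
> 2. For each $i\le q$, draw $Y_{i1},\dots,Y_{iJ}$ independently from $\nu_i$.
> 3. Set $\bar Y=\frac{2K}{q}\sum_{i,j}c_jY_{ij}$ and $\theta=\bar Y-\mu$.
> 4. Corrupt the clients on which $\theta$ is nonzero, and add $y\theta$.

The weights in step 3 sum to $1$, so $\theta=\frac{2K}q\sum_{i,j}c_j(Y_{ij}-\mu)$. Since $|c_j|\le1$,
$$\theta\in\Theta(2CqJ,\ 2KJ\beta).\tag{1}$$

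### 5.2 A system that resists per-round corruption

Fix integers $n\ge2$ and $\Lambda\ge1$, and put
$$k=\Lambda n^4,\qquad u=\Lambda n^2,\qquad L=\lceil\log_2(8u)\rceil,\qquad k_\ell=2^\ell k .$$
The system has a noise amplitude $s>0$. All variables denoted by $\zeta$ are independent standard normals.

**Symbols.** There are $2u$ groups. Group $i$ contains a *vote* $v_i$ and noisy *copies* $z_{i\ell j}$ of it at $L$ scales:
$$v_i=\frac{60}{n}\,y+s\zeta_i,\qquad z_{i\ell j}=2^{-\ell}v_i+s\zeta_{i\ell j}\qquad(1\le\ell\le L,\ 1\le j\le k_\ell).$$
The group also contains $2k$ *parity symbols*. To define them, interpolate the vote and its copies at distinct real points by a polynomial of degree less than their number, and evaluate it at $2k$ further points. Each group is then a word of a real Reed–Solomon code, which is linear and has minimum distance $2k+1$. Let $x$ be the vector of all symbols.

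**Clients.** Each symbol $x_e$ is split among $r=uk+1$ clients, who hold
$$h_{el}=\frac{x_e}{r}+s\Gamma\Big(\zeta'_{el}-\frac1r\sum_{l'=1}^r\zeta'_{el'}\Big),\qquad l=1,\dots,r,\tag{2}$$
where $\Gamma$ is large. The vector $h$ has the form required in Section 2, with a singular covariance and with noise proportional to $s$.

The following top model is designed for $s=1$.

> **Algorithm 2: Check and vote**
>
> 1. Recover each symbol by summing its $r$ clients.
> 2. Replace each group by the codeword within Hamming distance $k$ of it. Discard the group if there is none.
> 3. Discard group $i$ if $\sum_j(z_{i\ell j}-2^{-\ell}v_i)^2>k_\ell+4\sqrt{\Lambda k_\ell}$ for some $\ell$.
> 4. Return only the sign of the sum of the remaining votes, with ties resolved as $+1$.

A per-sample adversary changes about a $1/n$ fraction of the votes, and repairs their copies so that their law is exactly right. A per-round adversary learns almost nothing about the symbols. Its changes therefore inflate the variance tested in step 3, unless it spends about $k$ corruptions for every $1/n$ that it adds to the sum of votes.

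## 6 Analysis

We state the key lemmas first and defer all proofs to the appendices. Fix $C\ge1$ and $\beta$, and put
$$N=\binom{M}{\min(2C,M)},\qquad H=2C\log(eM)\ \ge\ \max(2,\log N).$$

**Lemma 1 (A subgaussian law of displaced means).** *Let $\eta\in(0,1)$ and $b\ge0$ satisfy $\Phi(-b)+2\eta<\mathsf{Sample}(C,\beta)$. There is a law $p$ on at most $N$ displaced means such that $Y\sim p$ satisfies*
$$|\mathbb EY|\le b,\qquad \mathbb E\,e^{\langle w,Y\rangle}\le\eta^{-1}e^{|w|^2/2}\quad\text{for all }w\in\mathcal E .$$

**Lemma 2 (Pure components with small means).** *For every $0<t\le1/3$, this law is a finite mixture $p=\sum_\nu\lambda_\nu\nu$ of $t$-pure laws with*
$$\sum_\nu\lambda_\nu|g_\nu|^2\le4\log(1/\eta)+8t^4H .$$

**Lemma 3 (Hiding a sign).** *Let $K\ge2$ and $J=2K+2$. There are $c_1,\dots,c_J\in[-1,1]$ with sum $1/(2K)$ and the following property. Let $\nu$ be $t$-pure, let $Y_1,\dots,Y_J$ be independent with law $\nu$, and put $W=t\sum_jc_j(Y_j-g_\nu)$. Then*
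$$\mathrm{TV}\big(W+4\sqrt K\,G,\ -W+4\sqrt K\,G\big)\le6\cdot2^{-K}\,t\,\big(\mathbb E|Y_1|^2\big)^{1/2}.$$

**Theorem 1 (Blind corruption matches per-sample corruption).** *For every $\alpha\in(0,1/2)$ there is a constant $A_\alpha$ such that, for all $\mu,\Sigma,C,\beta$ and $\rho\ge1$,*
$$\mathsf{Blind}_\rho(C',\beta')\ \ge\ \mathsf{Sample}(C,\beta)-\alpha$$
*whenever*
$$C'\ge A_\alpha\,C\Big(1+\frac{H^{1/5}}{\rho^{6/5}}\Big)\log^3H,\qquad \beta'\ge A_\alpha\,\beta\log^2H .$$
*In particular, at equal noise levels $O_\alpha\big(C^{6/5}\log^{1/5}(eM)\log^3H\big)$ clients suffice.*

*Proof sketch.* Each component enters Algorithm 1 with weight about $t=1/(q\rho)$ relative to the noise. Lemma 3 hides the sign of the fluctuations within each component. Only the average of the $q$ component means can then reveal the label. By Lemma 2 these means have squared norm about $t^4H$, and averaging divides their variance by $q$. Relative to the noise, the remaining variance is $t^4H/(q\rho^2)=H/(q^5\rho^6)$. ∎

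**Corollary 1 (A short list of arms).** *Take $\rho=1$ and any top model. Draw $\lceil\alpha^{-1}\log(1/\delta)\rceil$ perturbations independently by Algorithm 1. With probability at least $1-\delta$, one of them, used on every sample, has ASR at least $\mathsf{Sample}(C,\beta)-2\alpha$.*

We turn to the system of Section 5.2.

**Lemma 4 (Fixed perturbations fail).** *Let $s=1$, and fix $y$ and a vector with at most $uk$ nonzero entries. If this vector is added to $x$, Algorithm 2 errs with probability at most $5uLe^{-\Lambda}$.*

**Lemma 5 (The classes are close).** *For every $s>0$, the laws of $x$ under the two labels have a coupling in which the expected number of differing symbols is at most $120(L+3)uk/(ns)$.*

**Theorem 2 (The exponent 6/5 is optimal).** *Let $\alpha\in(0,1/2)$, let $n\ge2$ and $Q\ge1$ be integers, and let $1\le\rho\le n$. Put*
$$\Lambda=\lceil2\log(60n^4Q/\alpha)\rceil,\qquad C=\lceil240\Lambda^3n^5\rho/\alpha\rceil,\qquad C'=\Lambda^2n^6 .$$
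*There is a Gaussian system with $M\le C^3$ clients, each holding one real number, such that*
$$\mathsf{Sample}(C)\ge\tfrac12-\alpha\qquad\text{and}\qquad\mathsf{Round}^Q_\rho(C')\le\alpha .$$
*Here $C'=\Omega_\alpha\big((C/\rho)^{6/5}/\log^2(CQ)\big)$.*

**Remark 1.** Theorem 1 is achieved by the weakest adversary, while Theorem 2 holds against every per-round adversary. In the worst case over Gaussian systems, pattern learning, reading the corrupted embeddings, knowing the top model and polynomially many queries together save at most a polylogarithmic factor in clients. They may still help on a particular system, or against a poorly defended top model.

**Remark 2.** Theorem 1 also has a defensive reading. If every blind attack on $\tilde O(C^{6/5})$ clients can be held to error $\varepsilon$ by some top model, then a single top model holds all attacks on $C$ clients to error $\varepsilon+2\alpha$.

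## 7 Related Work

**Robust Gaussian classification.** For a symmetric *convex* perturbation set, Bhagoji et al. (2019) show that a fixed translation is an optimal attack, so seeing the sample has no value. A set of sparse perturbations is a union of many convex sets, and their argument does not apply. Delgosha et al. (2021) study per-sample sparse attacks, with bounds that meet asymptotically for diagonal covariance. For general unions of $N$ convex sets, pairwise procedures lose a factor of order $\log N$ in sample size, or $\sqrt{\log N}$ in noise level (Cai and Low, 2004; Juditsky and Nemirovski, 2018).

**Oblivious and adaptive adversaries.** Mansour et al. (2015) and Feige et al. (2015) study inference under static and adaptive corruption of the input. For i.i.d. data, Blanc et al. (2022) and Blanc and Valiant (2025) relate oblivious and adaptive contamination by subsampling. Canonne et al. (2023) separate the two for mean testing, and Kotekal and Gao (2025) show that additive contamination is weaker than Huber contamination. Correlated clients are not i.i.d. samples, and subsampling can destroy the label. We know of no earlier tight comparison of corruption budgets in this setting.

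**Techniques.** The minimax argument in Lemma 1 is adapted from Dadush et al. (2019). Hua et al. (2026) write subgaussian vectors as sums of dependent Gaussians, whereas a blind perturbation must be independent of the noise. Lemma 2 is in the spirit of the measure decompositions of Austin (2018) and Eldan (2020). Its proof uses the link between concave envelopes and maximal correlation (Anantharam et al., 2013) and the usual variance decomposition for mixtures (Bardet et al., 2018). Lemma 3 combines moment matching (Lepski et al., 1999), a system of Prouhet–Tarry–Escott type, and iteration of the Poincaré inequality (Adamczak and Wolff, 2015; Liu and Li, 2022). The final averaging step is Maurey's empirical method.

## 8 Conclusion

For Gaussian VFL, $C$ corruptions chosen after seeing the sample are worth at most $C^{6/5}$ corruptions chosen beforehand, and sometimes exactly that many, up to logarithmic factors. An attack with no feedback attains the bound. We leave open the case of more than two classes. We also leave open the exponent for an adversary that commits to its pattern but may then read every embedding: Theorem 1 applies to it, but Theorem 2 does not.

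## Appendix A: Proofs for the blind attack

We use the following standard facts.

**Fact 1 (Minimax; Fan, 1953).** Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If $F:\mathcal X\times\mathcal Y\to\mathbb R$ is continuous and convex in its first argument and concave in its second, then $\min_{\mathcal X}\sup_{\mathcal Y}F=\sup_{\mathcal Y}\min_{\mathcal X}F$.

**Fact 2 (Gaussian inequalities).**

(a) The Poincaré inequality $\operatorname{Var}F(G)\le\mathbb E|\nabla F(G)|^2$ holds.

(b) If $X$ has a smooth positive density $\mathcal L$ with respect to $\gamma$, then $\mathrm{KL}(X\|\gamma)\le\frac12\mathbb E|\nabla\log\mathcal L(X)|^2$ (Gross, 1975).

(c) If $F(x)=\Pr[x+\sigma G\in A]$ for a Borel set $A$, then $\|\nabla^kF(x)\|\le\sqrt{k!}\,\sigma^{-k}$ in Hilbert–Schmidt norm. This follows from Parseval's identity for the Hermite expansion, which reads $\sum_k\sigma^{2k}\|\nabla^kF(x)\|^2/k!=F(x)$.

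**Fact 3 (Entropy inequality).** For laws $\nu,p$ on a finite set and any function $\varphi$, we have $\mathbb E_\nu\varphi\le\mathrm{KL}(\nu\|p)+\log\mathbb E_pe^\varphi$.

**Proof of Lemma 1.** Fix a closed ball $B\subset\mathcal E$ with $\gamma(B)\ge1-\eta$. Let $\mathcal Z$ be the compact set of displaced means in $B$. For $v\in\mathcal E$ and a finitely supported law $\pi$ on $\mathcal E$, define
$$\varphi_\pi(z)=\int e^{\langle w,z\rangle-|w|^2/2}\,d\pi(w),\qquad \mathcal K=\{z\in B:\ \varphi_\pi(z)\le1/\eta,\ \langle v,z\rangle\le b|v|\}.$$
The set $\mathcal K$ is compact and convex. Since $\mathbb E\varphi_\pi(G)=1$, Markov's inequality gives $\gamma(\mathcal K)\ge1-2\eta-\Phi(-b)$.

Consider the closed sets $\mu-\mathcal K+\Theta(C,\beta)$ and $-\mu+\mathcal K+\Theta(C,\beta)$. If they were disjoint, the model that predicts $+1$ exactly on the first would have per-sample ASR at most $1-\gamma(\mathcal K)<\mathsf{Sample}(C,\beta)$. This is impossible, so
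$$\mu-z+\theta=-\mu+z'+\theta'$$
for some $z,z'\in\mathcal K$ and $\theta,\theta'\in\Theta(C,\beta)$. The point $(z+z')/2=\mu+(\theta-\theta')/2$ then lies in $\mathcal K\cap\mathcal Z$. Hence, for all $v$ and $\pi$,
$$\min_{z\in\mathcal Z}\big[\varphi_\pi(z)+\langle v,z\rangle-b|v|\big]\le1/\eta .$$

The bracket is concave in $(v,\pi)$. Fact 1, applied to the laws on $\mathcal Z$, yields a random $Z\in\mathcal Z$ with
$$\mathbb E\varphi_\pi(Z)+\langle v,\mathbb EZ\rangle-b|v|\le1/\eta\qquad\text{for all }v,\pi .$$
Letting $|v|\to\infty$ shows that $|\mathbb EZ|\le b$. Taking $v=0$ and $\pi=\delta_w$ gives the exponential bound.

Finally, the displaced means form a union of $N$ convex sets, one for each pattern. Let $Y$ be the conditional expectation of $Z$ given the first of these sets that contains it. Then $Y$ is a displaced mean, takes at most $N$ values and has the same expectation as $Z$. It inherits the exponential bound by Jensen's inequality. ∎

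**Proof of Lemma 2.** Put $a=\log(1/\eta)$. For a law $\nu$ on the support of $p$, write $\kappa(\nu)=\mathrm{KL}(\nu\|p)$. Fact 3 with $\varphi=\langle g_\nu,\cdot\rangle$ gives
$$|g_\nu|^2\le2\kappa(\nu)+2a.\tag{3}$$
For point masses this reads $|z|^2\le2\log(1/p(z))+2a$. Averaging over $\nu$, whose entropy is at most $H$, gives
$$\mathbb E_\nu|Y|^2\le2\kappa(\nu)+2H+2a.\tag{4}$$

*Step 1: a bound on detectability.* Let $Y\sim\nu$, $X=tY+G$ and $\Psi(\nu)=\mathrm{KL}(X\|\gamma)$. The density $\mathcal L_\nu$ of $X$ with respect to $\gamma$ satisfies $\nabla\log\mathcal L_\nu(X)=t\,\mathbb E[Y\mid X]$. The posterior law of $Y$ has expected divergence $\kappa(\nu)+I(Y;X)$ from $p$, where $I$ is mutual information. Fact 2(b), together with (3) applied to the posterior, therefore gives
$$\Psi(\nu)\le t^2\big(\kappa(\nu)+I(Y;X)+a\big).$$
Also $I(Y;X)\le\frac12t^2\,\mathbb E_\nu|Y|^2$. Using (4) and $t^2+t^4\le\frac14$, we obtain
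$$\Psi(\nu)\le\tfrac14\big(\kappa(\nu)+a\big)+t^4H.\tag{5}$$

*Step 2: the decomposition.* Among all finite decompositions $p=\sum\lambda_\nu\nu$ with positive weights, choose one that maximizes
$$\sum_\nu\lambda_\nu\big[\Psi(\nu)-\tfrac12\kappa(\nu)\big].$$
A maximizer exists because $\Psi-\kappa/2$ is continuous on a finite-dimensional simplex, so the convex hull of its graph is compact. The trivial decomposition has value $\Psi(p)\ge0$. With $\bar\kappa=\sum\lambda_\nu\kappa(\nu)$, inequality (5) thus gives
$$\tfrac12\bar\kappa\le\tfrac14(\bar\kappa+a)+t^4H,\qquad\text{that is,}\qquad\bar\kappa\le a+4t^4H .$$
The bound on the means now follows from (3).

*Step 3: purity.* Fix a component $\nu$ and a function $\varphi$ with $\mathbb E_\nu\varphi=0$. Put $\bar\varphi(X)=\mathbb E[\varphi(Y)\mid X]$, which is bounded. For small $\epsilon$, split $\nu$ equally into the laws $(1\pm\epsilon\varphi)\nu$. The corresponding densities of $X$ are $(1\pm\epsilon\bar\varphi)\mathcal L_\nu$, so the objective changes by
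$$\lambda_\nu\frac{\epsilon^2}{2}\Big(\mathbb E\bar\varphi(X)^2-\tfrac12\mathbb E\varphi(Y)^2\Big)+O(\epsilon^4).$$
By maximality, $\mathbb E\bar\varphi(X)^2\le\frac12\mathbb E\varphi(Y)^2$.

Now let $\mathbb EF(X)=0$ and choose $\varphi(Y)=\mathbb E[F(X)\mid Y]$. Since $\mathbb E\varphi^2=\mathbb E[F\bar\varphi]$, the Cauchy–Schwarz inequality gives $\mathbb E\varphi^2\le\frac12\mathbb EF^2$. By Fact 2(a), applied given $Y$,
$$\mathbb EF^2=\mathbb E\operatorname{Var}(F\mid Y)+\mathbb E\varphi^2\le\mathbb E|\nabla F|^2+\tfrac12\mathbb EF^2 .$$
Hence $\nu$ is $t$-pure. ∎

Two auxiliary lemmas prepare the proof of Lemma 3. The first moves a list of coefficients to its negative while keeping the power sums of orders $2$ to $K$ fixed.

**Lemma 6.** *Let $K\ge2$ and $J=2K+2$. There are smooth functions $c_1,\dots,c_J:[-1,1]\to[-1,1]$ such that:*

1. *$\sum_jc_j(s)=s/(2K)$;*
2. *$\sum_jc_j(s)^k$ is constant in $s$ for $2\le k\le K$;*
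3. *$\sum_j|c_j'(s)|\le6$;*
4. *the list $(c_j(-1))_j$ is a permutation of $(-c_j(1))_j$.*

*Proof.* Let
$$\omega(z)=-\frac1{2K}\sum_{k=1}^K\sin(k\pi/2)\,z^k,$$
and let $P_s$ be the degree-$K$ Taylor polynomial of $e^{s\omega(z)}$. The absolute values of the coefficients of $\omega$ sum to $\lceil K/2\rceil/(2K)\le1/3$. Since $e^{1/3}<1.4$, on the closed unit disc we have
$$|P_s-1|\le0.4,\qquad|zP_s'(z)|\le0.4K,\qquad|\partial_sP_s|\le0.6 .$$

Put $\tilde P_s(z)=P_s(z)+z^JP_s(1/z)$. This polynomial has degree $J$ and constant term $1$. Because $P_s$ has real coefficients, $\tilde P_s(e^{i\phi})=0$ exactly when
$$\vartheta(s,\phi):=J\phi/2-\arg P_s(e^{i\phi})\in\pi/2+\pi\mathbb Z .$$
The bounds above give $\partial_\phi\vartheta\ge K+1-2K/3\ge J/6$ and $|\partial_s\vartheta|\le1$. Over one period, $\vartheta$ increases by $J\pi$. So $\tilde P_s$ has $J$ distinct roots $e^{i\phi_j(s)}$. By the implicit function theorem the $\phi_j$ are smooth, with $|\phi_j'|\le6/J$. Set $c_j=\cos\phi_j$. This proves item 3.

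Next,
$$\prod_j(1-ze^{-i\phi_j})=\tilde P_s(z)=e^{s\omega(z)}+O(z^{K+1}).$$
Take logarithms and compare coefficients. With $T_k$ the Chebyshev polynomials, this gives
$$\sum_jT_k(c_j(s))=\sum_j\cos k\phi_j=\frac{s}{2K}\,k\sin\frac{k\pi}2=\frac{s}{2K}\,T_k'(0),\qquad1\le k\le K .$$
The case $k=1$ is item 1. By linearity, $\frac d{ds}\sum_jT(c_j(s))=T'(0)/(2K)$ for every polynomial $T$ of degree at most $K$, which gives item 2. Finally, $\omega$ is odd and $J$ is even, so $\tilde P_{-s}(z)=\tilde P_s(-z)$. This gives item 4. ∎

**Lemma 7.** *Let $\nu$ be $t$-pure and $K\ge2$. For $Y\sim\nu$, put $D=t(Y-g_\nu)$, $X=D+G$ and $R^2=\mathbb E|D|^2$. There are linear functionals $\tau_1,\dots,\tau_{K-1}$ such that every smooth $V:\mathcal E\to\mathcal E$ that is bounded together with all its derivatives satisfies*
$$\Big|\,\mathbb E\langle X,V(X)\rangle-\sum_{k=1}^{K-1}\tau_k\big(\mathbb E\nabla^kV(X)\big)\Big|\le R\,2^{K/2}\sup_x\|\nabla^KV(x)\| .$$

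*Proof.* Consider the map $P\mapsto(\mathbb E\nabla^kP(X))_{0\le k<K}$ on $\mathcal E$-valued polynomials of degree less than $K$. It is triangular with respect to degree, so it is a linear bijection onto the tuples of $\mathcal E$-valued symmetric tensors. Let $P$ be the polynomial with the same tuple as $V$.

All derivatives of $V-P$ of order less than $K$ have mean zero. Applying Definition 2 entrywise $K$ times gives
$$\mathbb E|V(X)-P(X)|^2\le2^K\,\mathbb E\|\nabla^KV(X)\|^2 .$$
By Cauchy–Schwarz, $\mathbb E\langle D,V(X)\rangle$ differs from $\mathbb E\langle D,P(X)\rangle$ by at most the stated error.

The latter quantity is a fixed linear function of the tuple. It does not involve the entry $k=0$, because changing only that entry adds a constant to $P$, and $\mathbb ED=0$. Lastly, Gaussian integration by parts gives $\mathbb E\langle G,V(X)\rangle=\operatorname{tr}\mathbb E\nabla V(X)$, which we absorb into $\tau_1$. ∎

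**Proof of Lemma 3.** Take $c_j=c_j(1)$ from Lemma 6. Let $X_1,\dots,X_J$ be independent copies of the vector $X$ in Lemma 7, and put $U_s=\sum_jc_j(s)X_j$. The number
$$\sigma^2=16K-\sum_jc_j(s)^2$$
does not depend on $s$. Since $J\le3K$, it is at least $4J$.

Fix a Borel set $A$ and put $F(x)=\Pr[x+\sigma G\in A]$. By item 4 of Lemma 6,
$$\mathbb EF(U_{\pm1})=\Pr[\pm W+4\sqrt K\,G\in A].$$
We have $\frac d{ds}\mathbb EF(U_s)=\sum_jc_j'(s)\,\mathbb E\langle X_j,\nabla F(U_s)\rangle$. In the $j$-th term, condition on the other $X_i$ and apply Lemma 7 to
$$V(x)=\nabla F\Big(c_j(s)x+\sum_{i\ne j}c_i(s)X_i\Big).$$
Its $k$-th derivative is $c_j(s)^k\nabla^{k+1}F$. Averaging over the other $X_i$ and summing over $j$ yields
$$\frac d{ds}\mathbb EF(U_s)=\sum_{k=1}^{K-1}\Big(\sum_jc_j'(s)c_j(s)^k\Big)\tau_k\big(\mathbb E\nabla^{k+1}F(U_s)\big)+\mathrm{err}(s).$$
Every inner sum vanishes, by item 2 of Lemma 6. By item 3 and Fact 2(c),
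$$|\mathrm{err}(s)|\le6R\,2^{K/2}\sqrt{(K+1)!}\;\sigma^{-K-1}\le6R\big(\sqrt J/\sigma\big)^{K+1}\le3R\,2^{-K}.$$
Integrate over $s\in[-1,1]$ and use $R^2\le t^2\,\mathbb E|Y_1|^2$. ∎

**Proof of Theorem 1.** We may assume $\mathsf{Sample}(C,\beta)>\alpha$. Put $\eta=\alpha/5$ and $a=\log(1/\eta)$, and define $b>0$ by
$$\Phi(-b)=\mathsf{Sample}(C,\beta)-3\eta .$$

*Parameters.* Let $K\ge2$ be the least integer with $48K^{3/2}2^{-K}\sqrt{2H+2a}\le\eta$. Then $K=O_\alpha(\log H)$. Let $q$ be the least integer with
$$q\ge24K^{3/2},\qquad q\ge8a/\eta^2,\qquad q^5\rho^6\ge2^{16}K^6H/\eta^2 .$$
Put $t=8K^{3/2}/(q\rho)$, so that $t\le1/3$. Run Algorithm 1 with the objects given by Lemmas 1–3. By (1), it respects the stated budgets for a suitable $A_\alpha$.

*Removing the fluctuations.* The server receives $y\bar Y+\rho\xi$. Write $\bar Y=\bar g+\bar W$, where
$$\bar g=\frac1q\sum_ig_{\nu_i},\qquad\bar W=\frac{\rho}{4\sqrt K}\sum_iW_i,\qquad W_i=t\sum_jc_j(Y_{ij}-g_{\nu_i}).$$
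Given the components, the $W_i$ are independent. We change their signs one at a time, applying Lemma 3 at each step. Averaged over the components, the conditional total variation distance between $\bar W+\rho\xi$ and $-\bar W+\rho\xi$ is at most
$$6\cdot2^{-K}qt\,\big(\mathbb E_p|Y|^2\big)^{1/2}\le48K^{3/2}2^{-K}\sqrt{2H+2a}\le\eta .$$
Here we used Jensen's inequality and (4) with $\nu=p$. The error of any top model therefore changes by at most $\eta$ if its input is replaced by $y\bar g+\bar W+\rho\xi$.

*The remaining signal.* On the new input, even a server that is told $\bar g$ and $\bar W$ errs with probability at least $\mathbb E\,\Phi(-|\bar g|/\rho)$. We have $|\mathbb E\bar g|=|g_p|\le b$. Since $\Phi$ is $1$-Lipschitz and $\rho\ge1$,
$$\mathbb E\,\Phi(-|\bar g|/\rho)\ge\Phi(-b)-\mathbb E|\bar g-g_p|/\rho .$$
By independence of the components and Lemma 2,
$$\frac{\mathbb E|\bar g-g_p|^2}{\rho^2}\le\frac{4a+8t^4H}{q\rho^2}\le\frac{4a}q+\frac{2^{15}K^6H}{q^5\rho^6}\le\eta^2 .$$
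So every top model errs with probability at least $\Phi(-b)-2\eta=\mathsf{Sample}(C,\beta)-\alpha$. ∎

**Proof of Corollary 1.** The ASR of a random $\theta$ lies in $[0,1]$ and has mean at least $\mathsf{Sample}(C,\beta)-\alpha$. It is therefore at least $\mathsf{Sample}(C,\beta)-2\alpha$ with probability at least $\alpha$. The claim follows by independence of the draws. ∎

## Appendix B: Proofs for the matching defense

In this appendix $|\cdot|$ is the ordinary Euclidean norm.

**Fact 4 (Laurent and Massart, 2000, Lemma 1).** Let $G$ be standard Gaussian in $\mathbb R^d$, and let $\Lambda>0$. Each of the events $|G|^2>d+2\sqrt{d\Lambda}+2\Lambda$ and $|G|^2<d-2\sqrt{d\Lambda}$ has probability at most $e^{-\Lambda}$.

**Proof of Lemma 4.** Let $r_i$ be the number of perturbed symbols in group $i$. Call the group *light* if $r_i\le k$, and *heavy* otherwise. Fewer than $u$ groups are heavy.

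The code is linear, so the effect of step 2 depends only on the perturbation. A light group is restored exactly. A heavy group is either discarded or replaced by its clean word plus a fixed codeword of weight at most $r_i+k\le2r_i$.

*Light groups.* Here the statistic in step 3 is chi-squared with $k_\ell\ge\Lambda$ degrees of freedom. By Fact 4, no light group is discarded, except with probability $2uLe^{-\Lambda}$.

*Heavy groups.* Consider a heavy group that survives step 2, and let $w_i$ be the resulting change in its vote. Since $k<r_i\le uk$, there is a scale $\ell\le L$ with $4r_i\le k_\ell<8r_i$. At least half of the copies at this scale are unchanged. The statistic in step 3 thus equals $|G+\Delta|^2$, where $G=(\zeta_{i\ell j})_j$ and $\Delta$ is a fixed vector with
$$|\Delta|^2\ge\tfrac12k_\ell\,4^{-\ell}w_i^2=2^{-\ell-1}k\,w_i^2 .$$
By Fact 4 and the Gaussian tail bound, except with probability $2e^{-\Lambda}$,
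$$|G+\Delta|^2\ge k_\ell-2\sqrt{\Lambda k_\ell}-2|\Delta|\sqrt{2\Lambda}+|\Delta|^2\ge k_\ell-6\sqrt{\Lambda k_\ell}+\tfrac12|\Delta|^2 .$$
If the group also survives step 3, then $|\Delta|^2\le20\sqrt{\Lambda k_\ell}$. Since $k=\Lambda n^4$, this gives $w_i^2\le40\cdot2^{3\ell/2}/n^2$, and so
$$|w_i|\le\frac{7\cdot2^\ell}{n}\le\frac{56\,r_i}{kn}.$$
The surviving votes are therefore changed by at most $56u/n$ in total.

*The vote.* The set $U$ of surviving groups depends only on the perturbation and the variables $\zeta_{i\ell j}$. It is thus independent of the clean votes. On the events above, $u\le|U|\le2u$. Conditioning on the $\zeta_{i\ell j}$, the clean votes then satisfy
$$y\sum_{i\in U}v_i\ge\frac{60}{n}|U|-\sqrt{2\Lambda|U|}\ge\frac{60u}{n}-2\sqrt{\Lambda u}=\frac{58u}{n},$$
except with probability $e^{-\Lambda}$. This exceeds $56u/n$, so the output is $y$. The total failure probability is at most $(2uL+2u+1)e^{-\Lambda}\le5uLe^{-\Lambda}$. ∎

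**Proof of Lemma 5.** Two normal laws of variance $s^2$ whose means differ by $\delta$ are at total variation distance at most $|\delta|/(2s)$. We couple the groups independently.

In each group, couple the vote $v$ under $y=1$ maximally with the vote $v'$ under $y=-1$. Then $\Pr[v\ne v']\le60/(ns)$. The first density exceeds the second exactly on the positive axis, so $v\ge v'$ almost surely. Hence $\mathbb E|v-v'|=\mathbb Ev-\mathbb Ev'=120/n$.

Given the votes, couple the copies maximally and independently. The expected number of differing copies at scale $\ell$ is at most
$$k_\ell\,2^{-\ell}\,\frac{\mathbb E|v-v'|}{2s}=\frac{60k}{ns}.$$
If $v=v'$, the whole group agrees. The vote and the parity symbols therefore contribute at most $(2k+1)\cdot60/(ns)$ in expectation. Summing over the $L$ scales and the $2u$ groups proves the lemma. ∎

**Proof of Theorem 2.** Take the system of Section 5.2 with $s=1/\rho$. Raising its noise level by the factor $\rho$ gives the same system with $s=1$. Note that $C'=uk$.

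*Size.* Since $\Lambda\ge\max(15,8\log n)$, we have
$$L+3\le7+\log_2\Lambda+2\log_2n\le2\Lambda .$$
Each group has $2^{L+1}k+1\le33uk$ symbols, and $r\le2uk$. Hence
$$M\le132u^3k^2=132\Lambda^5n^{14}\le C^3 .$$
Also $(C/\rho)^{6/5}=O_\alpha(\Lambda^{18/5}n^6)$ and $\Lambda=O_\alpha(\log(CQ))$. These give the stated lower bound on $C'$.

*The per-sample adversary succeeds.* Let $(x,x')$ be the coupling of Lemma 5 with $s=1/\rho$, where $x$ has label $+1$. The expected number of differing symbols is at most $240\Lambda^3n^5\rho\le\alpha C$. So at most $C$ symbols differ, except with probability $\alpha$.

Build $h$ from $x$ by (2). Form $\tilde h$ by adding $x'_e-x_e$ to the first client of each symbol $e$. Given $(x,x')$, the vector $\tilde h$ has the form (2) for $x'$, except that the Gaussian term is translated by a fixed vector whose entries sum to zero within each symbol. That Gaussian term is nondegenerate on the space of such vectors and has scale $s\Gamma$. By dominated convergence, for large $\Gamma$ the law of $\tilde h$ is within total variation distance $\alpha$ of the law of class $-1$.

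Now fix any $f$. Its per-sample ASR on class $+1$ is at least $\Pr[f(\tilde h)=-1]-\alpha$. Its error on class $-1$, with no attack at all, is at least $\Pr[f(\tilde h)=1]-\alpha$. Averaging the two gives $\mathsf{Sample}(C)\ge\frac12-\alpha$.

*Every per-round adversary fails.* Let $s=1$, and use Algorithm 2 as the top model. A pattern $\mathcal C$ of at most $C'=r-1$ clients misses a client of every symbol. The Gaussian term of (2), restricted to $\mathcal C$, is therefore nondegenerate. As $\Gamma\to\infty$, the law of $(y,x,h_{\mathcal C}/\Gamma)$ converges in total variation to a law under which the last entry is independent of $(y,x)$. There are finitely many patterns, so we can fix $\Gamma$ large enough that this distance is at most $\alpha/2$ for all of them.

The pattern, the other samples and the adversary's random coins are independent of the current sample, so we may condition on them. Algorithm 2 returns only a label, and every reply before the first success equals $y$. Let $\theta^{(1)},\dots,\theta^{(Q)}$ be the perturbations that the adversary would submit if every reply were $y$. It succeeds only if one of them causes an error. They are functions of $(y,h_{\mathcal C})$, and each changes at most $uk$ symbols.

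Under the limiting law, these perturbations are independent of $x$ given $y$. Lemma 4 and a union bound then give
$$\mathrm{ASR}\le\frac\alpha2+5uLQe^{-\Lambda}\le\frac\alpha2+10\Lambda^2n^4Qe^{-\Lambda}\le\frac\alpha2+30n^4Qe^{-\Lambda/2}\le\alpha .$$
The last two steps use $\Lambda^2\le3e^{\Lambda/2}$ and the definition of $\Lambda$. ∎
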